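# Weighted Matching and $f$-factors without Blossoms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gabow showed that the vertex duals for weighted matching on a critical graph come from maximum matchings, one missing each vertex. We ask whether these matchings can be recognized by comparing them with one another. They can. Given one matching per vertex, each edge recombines two of them into at most $2n$ "offspring". The given matchings are all unique maxima iff every new offspring is strictly lighter than the given matching it competes with.

The reason is a balancing theorem. Suppose no two matchings of a connected graph have equal weight. Then vertex potentials can be subtracted so that no cut has a unique heaviest edge iff the graph is critical, and such potentials are Gabow's duals up to a constant.

Inserting edges in stages and always accepting the best offspring gives a strongly polynomial algorithm for weighted matching on general graphs. It performs $O(n^2m)$ arithmetic operations, on weights perturbed to break ties. Neither the algorithm nor its proof shrinks a cycle or uses an odd-set dual. The test extends to $f$-factors, and so does the algorithm, with $O(m^3)$ operations.

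## 1 Introduction

Edmonds' algorithm [4] proves that a matching has maximum weight by exhibiting duals, $y$ on vertices and $z$ on odd sets. Gabow [5] found a canonical form for these duals that is made out of matchings. A *$v$-matching* covers every vertex but $v$, and a graph is *critical* if it has a $v$-matching for each $v$. If $M^*_v$ is a maximum weight $v$-matching, the canonical dual is $y(v)=-w(M^*_v)$. The blossoms and their $z$ values arise from superimposing pairs of these matchings.

That construction starts from matchings known to be maximum. This paper asks the converse question. Suppose we are handed a *family*, consisting of one $v$-matching $M_v$ for each vertex $v$. Can we tell that its members are maximum just by superimposing pairs of them? Can we find the maxima that way?

Both answers are yes, provided ties are broken consistently. For an edge $uv$, the matchings $M_u$ and $M_v$ differ on a path that $uv$ closes to an odd cycle. Moving the free vertex around this cycle produces new matchings, which we call *offspring*. A family has at most $2nm$ offspring, and they do not depend on the weights. Theorem 3.2 says that all members are unique maxima iff each offspring, with free vertex $t$ say, equals $M_t$ or is strictly lighter. No such test exists for a single matching, which can have exponentially many indispensable competitors.

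The test rests on a characterization of the $y$ duals that mentions neither matchings nor parity. Say $y$ *balances* $w$ if no cut has a unique heaviest edge under the weights $w(uv)-y(u)-y(v)$. Theorem 2.3 says that for weights without ties, a connected graph can be balanced iff it is critical. The balancing function is then unique up to a constant, and it is the canonical $y$.

The test becomes an algorithm resembling Dijkstra's. Insert the edges one vertex at a time. After each insertion, keep replacing a member by the offspring that gains the most. Each member is replaced at most once per insertion, and the total is $O(n^2m)$ operations (Theorem 4.2). This is slower than the bound $O(n(m+n\log n))$ of [6]. What is new is the method: we know of no earlier strongly polynomial algorithm for weighted matching that needs no shrinking and no odd-set constraints, either in its steps or in its analysis. A variant needs only to be told which of two matchings is heavier (Corollary 4.3). For bipartite graphs, that model is treated by Cohen-Addad et al. [2].

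For $f$-factors a family has $2n$ members, one for each of Gabow's lower and upper perturbations of $f$. The offspring come from splitting his unifactors. The same test holds (Theorem 5.2), although the proof is different.

The closest earlier work, besides [5], is a cardinality matching algorithm in Lovász and Plummer [9, Ch. 9] and Sebő's algorithm for minimum cardinality $T$-joins [11]. The idea of storing a list of solutions, and taking symmetric differences instead of shrinking, comes from there. Those algorithms are steered by a tentative decomposition of Gallai–Edmonds type, and they stop when it yields a dual solution. Blum [1] also avoids explicit blossoms in cardinality matching. Sebő [12] characterizes weighted potentials through conditions on the components of their level sets. Cygan, Gabow and Sankowski [3] compute the values $w(M^*_v)$ algebraically, in pseudopolynomial time, and recover the blossoms from them. Theorem 2.3 is an undirected counterpart of the max-balancing theorem of Schneider and Schneider [13] for strongly connected digraphs.

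Section 2 proves the balancing theorem and Section 3 derives the test. Section 4 gives the algorithm. Section 5 treats $f$-factors, and Section 6 lists open questions.

We end the introduction with our conventions. A graph $G=(V,E)$ has $n$ vertices, $m$ edges and real weights $w$. Time bounds assume $m=\Omega(n)$. Parallel edges are allowed, and two of them form a cycle. Loops occur only in Section 5. We write $w(S)$ for the total weight of an edge set $S$, $\chi(S)$ for its incidence vector, and $\oplus$ for symmetric difference. The *free set* of a matching is the set of vertices it does not cover. "Maximum" refers to weight unless cardinality is specified. The weights are *tie-free* if distinct matchings with the same free set have distinct weights.

## 2 Balanced weights

This section characterizes the canonical $y$ duals. Call $\zeta:E\to\mathbb R$ *balanced* if every edge $e$ lies on a cycle whose edges all have value at least $\zeta(e)$. This is equivalent to saying that no cut has a unique heaviest edge. Indeed, a cycle through $e$ crosses any cut containing $e$ a second time. Conversely, if $e$ has no such cycle, some cut separates its ends and avoids all other edges of value at least $\zeta(e)$.

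A function $y:V\to\mathbb R$ *balances* $w$ if
$$\zeta(uv)=w(uv)-y(u)-y(v)$$
is balanced.

### 2.1 A parity lemma

Fix cycles $C_1,\dots,C_r$, not necessarily distinct, and nonnegative integer *quotas* $k_1,\dots,k_r$. A *colored matching* is a matching in which each edge $e$ is given a color $i$ with $e\in C_i$. Let $p(X)$ be the number of colored matchings that have free set $X$ and use each color $i$ exactly $k_i$ times.

**Lemma 2.1** *For every $W\subseteq V$, the sum $\sum_{a\in W}p(W-a)$ is even.*

**Proof:** Count the triples $(M,x,e)$ of the following kind. $M$ is a colored matching with free set $W+x$, where $x\notin W$. It meets all quotas exactly, except that one color $i$ is one short. The edge $e$ is an edge of $C_i$ at $x$, and it is given color $i$. For fixed $M$ and $x$ there are 0 or 2 choices of $e$. So the number of triples is even.

Let $a$ be the other end of $e$. If $a\in W$, then $M+e$ is counted by $p(W-a)$. Every matching counted there arises exactly once, by removing its edge at $a$.

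If $a\notin W$, then $M$ has an edge $e'=ax'$ with $x'\ne x$. Keeping all colors, $(M-e'+e,\,x',\,e')$ is another triple of this second kind. Doing this twice restores the original triple. So the triples of the second kind pair off, and those of the first kind are even in number. $\Box$

The lemma is a mod 2 form of a standard Pfaffian identity, applied to a skew-symmetric matrix whose rows sum to zero. Pfaffians entered matching theory with Tutte [16], and cycle spaces in characteristic 2 are related to criticality in [14]. The counting argument is in the style of Thomason [15].

**Lemma 2.2** *Let $\zeta$ be balanced. Let $M$ be a matching with free set $X$ that is strictly heavier, under $\zeta$, than every other matching with free set $X$. Then for each $v\notin X$ there are $a\in X$ and a matching $M'$ with free set $X-a+v$ such that $\zeta(M')\ge\zeta(M)$.*

**Proof:** List the edges of $M$ as $e_1,\dots,e_r$ with $\zeta(e_1)\ge\dots\ge\zeta(e_r)$. Let $C_i$ be a cycle through $e_i$ with no edge of value less than $\zeta(e_i)$. Color each $e_j$ with the least $i$ such that $e_j\in C_i$. Membership in $C_i$ gives $\zeta(e_j)\ge\zeta(e_i)$, and $i\le j$ gives the reverse inequality. Let $k_i$ be the number of edges colored $i$. Then
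$$\zeta(M)=\sum_i k_i\,\zeta(e_i).$$

Any colored matching with these quotas weighs at least the right-hand side. So if its free set is $X$, its edges are those of $M$. Its coloring is also the one just defined: no edge can receive a smaller color, and the quotas fix the sum of the colors. Thus $p(X)=1$.

Lemma 2.1 with $W=X+v$ gives $a\in X$ with $p(X-a+v)>0$. Any matching counted there serves as $M'$. $\Box$

For $\zeta=0$ and $X=\emptyset$, the lemma says that a nonempty bridgeless graph cannot have a unique perfect matching. That case is due to Kotzig [8].

### 2.2 The balancing theorem

**Theorem 2.3** *Let $G$ be connected and let $w$ be tie-free. Some function balances $w$ iff $G$ is critical. In that case the balancing functions are exactly*
$$y(v)=D-w(M^*_v),\qquad D\in\mathbb R,$$
*where $M^*_v$ is the maximum $v$-matching.*

**Proof:** If $G$ is critical, these functions balance $w$ by [5, Lemma 4.1]. (Lemma 3.1 below also proves this.)

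Conversely let $y$ balance $w$. Matchings with a common free set are ordered the same way by $w$ and by $\zeta$. So the heaviest of them satisfies the hypothesis of Lemma 2.2.

First take $X$ to be the free set of a maximum cardinality matching. The lemma shows that every vertex is free in some maximum cardinality matching. By Gallai's lemma [9, Ch. 3], a connected graph with this property is critical.

Now take $X=\{u\}$. The lemma gives $\zeta(M^*_v)\ge\zeta(M^*_u)$ for all $u,v$. Hence
$$\zeta(M^*_v)=w(M^*_v)-y(V)+y(v)$$
does not depend on $v$. $\Box$

Some assumption about ties is needed. Take $K_{2,3}$ with zero weights, and add an edge of weight $-1$ between two vertices of its larger side. The graph is critical and $y=0$ balances it, but $w(M^*_v)$ takes both values $0$ and $-1$.

In Gabow's construction, the components of each level set $\{e:\zeta(e)\ge\lambda\}$ are blossoms or single vertices [5, Theorem 4.2]. So for tie-free weights, balance alone forces all these components to be odd. The rest of the paper uses neither this fact nor Gallai's lemma, since our graphs will be critical by hypothesis.

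## 3 Recombining matchings

This section turns the balancing theorem into an optimality test.

Let $e=uv$ be an edge, $A$ a $u$-matching and $B$ a $v$-matching. In $A\oplus B$ the vertices $u,v$ have degree 1 and all others have degree 0 or 2. So it contains a $uv$-path $P$. This path starts in $B$ and ends in $A$, so $C=P+e$ is an odd cycle. The two *remainders* $A-P$ and $B-P$ are perfect matchings of $G-V(C)$.

For a vertex $t$ of $C$, let $C_t$ be the $t$-matching of the cycle $C$. To *recombine* $A$ and $B$ through $e$ is to form the $t$-matchings
$$R\cup C_t,\qquad t\in V(C),\quad R\text{ a remainder}.$$
This is the operation in the proof of [5, Lemma 4.1]. Every edge $rs$ of $C$ satisfies
$$w(C_r)+w(C_s)+w(rs)=w(C).\tag{1}$$

The *offspring* of a family $(M_v)$ are the matchings obtained by recombining $M_u$ and $M_v$ through $uv$, for all edges $uv$. An offspring with free vertex $t$ *competes with* $M_t$.

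**Lemma 3.1** *If no offspring is heavier than the member it competes with, then $y(v)=-w(M_v)$ balances $w$.*

**Proof:** Here $\zeta(uv)=w(M_u)+w(M_v)+w(uv)$. Let $C$ be the cycle of $uv$ and let $R$ be the heavier remainder. For any edge $rs$ of $C$, the hypothesis and (1) give
$$\zeta(rs)\ge w(R\cup C_r)+w(R\cup C_s)+w(rs)=2w(R)+w(C)\ge\zeta(uv).\qquad\Box$$

Call a family *stable* if every offspring either equals the member it competes with or is strictly lighter.

**Theorem 3.2** *Let $(M_v)$ be a family on a critical graph with arbitrary real weights. Every $M_v$ is the unique maximum $v$-matching iff the family is stable.*

**Proof:** The "only if" direction is clear. So let the family be stable for $w$. Stability is a finite system of strict linear inequalities. Hence it holds on an open set $O\subseteq\mathbb R^E$ containing $w$.

Take $w'\in O$ with coordinates linearly independent over $\mathbb Q$. It is tie-free. Let $M^*_v$ be its maximum $v$-matching. By Lemma 3.1 and Theorem 2.3, the number $w'(M^*_v)-w'(M_v)$ does not depend on $v$. By linear independence, neither does the vector
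$$d=\chi(M^*_v)-\chi(M_v).$$
An edge incident to $v$ belongs to neither matching, so $d$ vanishes on it. As $v$ is arbitrary, $d=0$.

Thus each $M_v$ is maximum for a dense subset of $O$, and so for all of $O$. If another $v$-matching $N$ tied with $M_v$ under $w$, then slightly raising the weight of an edge of $N-M_v$ would contradict this. $\Box$

For tie-free weights it follows that there are no false local optima. Start from any family and replace members by heavier offspring, in any order. The process ends with every member maximum.

It is essential that the matchings are tested together. Let $M$ be a perfect matching of $K_{2k}$, $k\ge2$. There are $2^{k-1}(k-1)!$ perfect matchings $N$ that form a Hamiltonian cycle with $M$. Give weight 0 to $M$, weight 1 to the edges of one such $N$, and very negative weights to the rest. Then $N$ is the only other perfect matching as heavy as $M$. So any list of competitors that tests $M$ for all weights must include every such $N$.

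The strict inequality is also essential. Take three triangles $abc$, $cdc'$, $c'a'b'$ with zero weights. Add copies of $ab$ and $a'b'$ having weight $-1$. Each vertex $v$ has a unique $v$-matching of weight 0. To get $M_v$, substitute the negative copy of $a'b'$ when $v\in\{a,b,c,d\}$, and the negative copy of $ab$ otherwise. Every remainder contains a negative edge. So no offspring improves the family, yet no member is maximum.

## 4 The algorithm

This section shows that a suitable order of replacements reaches the maxima quickly.

### 4.1 Inserting the edges at a vertex

Let $G_0$ be critical. Let $G_1=G_0+S$, where the new edges $S$ all meet one vertex. Assume that for $i=0,1$ and every $v$, the graph $G_i$ has a unique maximum $v$-matching $M^i_v$.

The following *phase* starts with the family $M_v=M^0_v$ and works in $G_1$. It keeps a candidate $N_t$ for each vertex $t$. To *scan* an edge $uv$, recombine the current $M_u$ and $M_v$ through it. Whenever this yields a $t$-matching heavier than $N_t$, that matching becomes $N_t$.

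> **1.** Set $N_t=M_t$ for all $t$. Scan every edge.
>
> **2.** While some $t$ has $w(N_t)>w(M_t)$: choose $t$ to maximize $w(N_t)-w(M_t)$, replace $M_t$ by $N_t$, and scan every edge at $t$.

Whenever the condition of Step 2 is tested, $N_t$ is a $t$-matching of $G_1$. It is at least as heavy as every offspring of the current family that competes with $M_t$.

The analysis uses a parametric objective, a standard device [7].

**Lemma 4.1** *Every replacement changes some member $M^0_t$ to $M^1_t$. The phase ends with $M_v=M^1_v$ for all $v$.*

**Proof:** Let $g(v)=w(M^1_v)-w(M^0_v)\ge0$. A matching contains at most one edge of $S$. If $g(v)>0$ then $M^1_v$ contains exactly one, and if $g(v)=0$ then $M^1_v=M^0_v$.

Let $U$ be the set of vertices whose members have been replaced. We show inductively that $M_u=M^1_u$ for $u\in U$, and that $g(u)\ge g(v)$ for $u\in U$, $v\notin U$. Let $\gamma$ be the largest value of $g$ outside $U$, or 0 if $U=V$. If $\gamma=0$, all members are maximum and the phase ends. So suppose $\gamma>0$.

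**Claim** *Some $t\notin U$ with $g(t)=\gamma$ has $M^1_t$ among the offspring of the current family.*

Let $w_\lambda$ be $w$ with each edge of $S$ decreased by $\lambda$. Consider a maximum $v$-matching for $w_\gamma$. If it avoids $S$, it is $M^0_v$. If it meets $S$, its original weight is at least $w(M^1_v)$, so it is $M^1_v$. Comparing $g(v)$ with $\gamma$ now shows that every current member is maximum for $w_\gamma$.

Choose $\lambda<\gamma$ so close to $\gamma$ that all strict inequalities between matchings under $w_\gamma$ persist under $w_\lambda$. Some $v\notin U$ has $g(v)=\gamma$, and its member is not maximum for $w_\lambda$. So Theorem 3.2 gives an offspring $N\ne M_t$, competing with $M_t$, such that $w_\lambda(N)\ge w_\lambda(M_t)$.

By the choice of $\lambda$, both $N$ and $M_t$ are maximum for $w_\gamma$. So they are $M^0_t$ and $M^1_t$ in some order, and $g(t)=\gamma$. Under $w_\lambda$ the matching $M^1_t$ is strictly heavier. Hence $N=M^1_t$ and $t\notin U$. $\diamondsuit$

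The Claim shows that Step 2 chooses a vertex $t$ with $w(N_t)-w(M_t)\ge\gamma$. No gain is possible in $U$, and outside $U$ the gain is at most $g(t)\le\gamma$. So $g(t)=\gamma$ and $N_t=M^1_t$. This completes the induction. $\Box$

### 4.2 The complete algorithm

Let $G$ have an odd number $n\ge3$ of vertices. Add an artificial Hamiltonian cycle whose edges weigh $-L$, where $L>n\max_e|w(e)|$. This cycle has one $v$-matching for each $v$, and these form the initial family. Then execute one phase for each vertex, inserting those of its edges in $G$ that are not yet present.

To make all maxima unique, number the edges, including the artificial ones. Give the $i$th edge $e_i$ the *perturbed weight* $(w(e_i),2^i)$. These pairs are added componentwise and compared lexicographically. The algorithm then behaves exactly as it would on the real weights $w(e_i)+\epsilon2^i$, for small $\epsilon>0$. The second components have $O(m)$ bits.

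**Theorem 4.2** *For arbitrary real weights, the algorithm finds a maximum $v$-matching of $G$ for every $v$ that has a $v$-matching. It uses $O(n^2m)$ steps, counting an addition, subtraction or comparison of perturbed weights as one step. A maximum perfect matching of a graph of even order, if one exists, is found within the same bound.*

**Proof:** By Lemma 4.1 the final members are maximum in the enlarged graph. By the choice of $L$, the final $M_v$ contains an artificial edge iff $G$ has no $v$-matching. For a perfect matching, add an isolated vertex $s$ and return $M_s$.

Store each member as an array of matched edges, together with its weight. A scan follows $P$ in $O(n)$ steps. This gives the weights of $C$, $C_u$ and both remainders. Equation (1) then gives all the values $w(C_t)$ in one pass around $C$.

A candidate is recorded by its weight, its edge, its choice of remainder, and pointers to its two parents. It is written out, in $O(n)$ steps, only when it becomes a member. Replaced members are kept until the phase ends.

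By Lemma 4.1 a phase replaces each member at most once. So it scans each edge at most three times. Choosing $t$ takes $O(n)$ steps per replacement. Thus a phase takes $O(nm)$ steps, and there are $n$ phases. $\Box$

Randomization shortens the perturbations to $O(\log(mn))$ bits. Lemma 4.1 needs a unique maximum in only $n^2$ instances, one for each phase and free vertex. Choose the second components independently and uniformly from $\{1,\dots,(m+n)n^3\}$. By the isolating lemma [10], each instance fails with probability at most $n^{-3}$. So all succeed with probability at least $1-1/n$.

### 4.3 Using comparisons alone

Step 2 compares differences of weights. This can be avoided by working in rounds, as in the Bellman–Ford algorithm.

**Corollary 4.3** *Let a simple graph have hidden real edge weights. Suppose an oracle reports which of two given matchings is heavier, or that they tie. Then a matching of maximum weight, over all cardinalities, can be found in polynomial time with $O(n^5)$ queries.*

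**Proof:** Add one or two vertices to make the order odd, and call one of them $s$. Add an artificial edge of weight 0 between every pair of vertices. The original edges of a maximum $s$-matching form the desired matching. The oracle can compare two $t$-matchings, by comparing their original edges. We resolve ties with the perturbations $2^i$.

Start from a Hamiltonian cycle of artificial edges and insert all other edges in phases, modified as follows. Keep the old members $M^0_v$, and initialize $N_v=M^0_v$. In a *round*, for every edge $uv$, recombine each of $M^0_u,N_u$ with each of $M^0_v,N_v$. Update $N_t$ whenever a heavier $t$-matching appears.

Let $t_1,t_2,\dots$ be the vertices that the original phase would choose. Each parent of $M^1_{t_j}$ is an old member or is $M^1_{t_i}$ for some $i<j$. By induction $N_{t_j}=M^1_{t_j}$ after $j$ rounds. So $n$ rounds complete the phase. There are $O(n)$ phases, and a round makes $O(n^3)$ queries. $\Box$

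## 5 $f$-factors

This section extends the test and the algorithm to $f$-factors of multigraphs. Loops are allowed, and a loop adds 2 to the degree of its vertex.

Let $f$ be a positive integer function on $V$. An *$f$-factor* is an edge set with degree $f(v)$ at each $v$. As in [5], the *perturbations* $f_v$ and $f^v$ are obtained by decreasing and increasing $f(v)$ by one. A *family* consists of an $f_v$-factor $F_v$ and an $f^v$-factor $F^v$ for every $v$. So families exist exactly on the $f$-critical graphs of [5].

### 5.1 Offspring

Each edge has two *ends* $h$ and $\bar h$, which are distinct even for a loop. Let $H(v)$ be the set of ends at $v$. There are two kinds of offspring.

*(i)* Let $e$ have end $h$ at $u$ and end $\bar h$ at $v$. If $e\notin F_u$, the $f^v$-factor $F_u+e$ is an offspring. If $e\in F^v$, the $f_u$-factor $F^v-e$ is an offspring. Define
$$A_h=\begin{cases}F_u&\text{if }e\notin F_u,\\ F^v-e&\text{if }e\in F_u\cap F^v,\end{cases}$$
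and leave $A_h$ undefined otherwise. When defined, $A_h$ is an $f_u$-factor avoiding $e$.

*(ii)* Call $e$ *full* if both $A=A_h$ and $B=A_{\bar h}$ are defined. In that case choose an alternating $uv$-trail $P$ in $A\oplus B$ that starts in $B$ and ends in $A$. If $u=v$, take $P$ empty. Otherwise such a trail is found by pairing ends of $A-B$ with ends of $B-A$ at every vertex, and following the pairing from the unpaired end at $u$. Any choice of $P$ will do, and it is fixed from now on.

The closed trail $C_e=P+e$ has odd length. Each remainder $R\in\{A-P,\,B-P\}$ is disjoint from $C_e$. Its degree at any vertex $x$ is $f(x)$ minus half the degree of $x$ in $C_e$.

Take any edge $e'=rs$ of $C_e$. Then $C_e-e'$ is an even trail from $r$ to $s$. Let $Q_r$ consist of its edges in even positions, counting from $r$, and let $Q_s$ consist of the others. The offspring for $R$ and $e'$ are
$$R\cup Q_r,\qquad R\cup Q_s,\qquad (R\cup Q_r)+e',\qquad (R\cup Q_s)+e'.$$
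They are factors for $f_r$, $f_s$, $f^s$ and $f^r$ respectively. This is how unifactors are split in [5, Lemma 5.4 and Corollary 5.5].

An offspring competes with the member for the same perturbation. *Stable* is defined as before. For an edge $e$ with end $h$ at $u$ and other end at $v$, put
$$\alpha(h)=\min\{w(F_u),\;w(F^v)-w(e)\},\qquad \zeta(e)=w(e)+\alpha(h)+\alpha(\bar h).$$

**Lemma 5.1** *In a stable family, with $e,h,u,v$ as above:*

*(a) If $e\notin F_u$ then $\alpha(h)=w(F_u)$. If $e\in F^v$ then $\alpha(h)=w(F^v)-w(e)$.*

*(b) If $e$ is full, every edge $e'$ of $C_e$ has $\zeta(e')\ge\zeta(e)$.*

**Proof:** Part (a) restates that offspring of kind (i) are no heavier than their competitors. It implies $\alpha(h)=w(A_h)$ whenever $A_h$ is defined.

For (b), let $R$ be the heavier remainder. Then
$$\zeta(e)=w(e)+w(A)+w(B)\le w(C_e)+2w(R).$$
Let $e'=rs$. The offspring $R\cup Q_r$ and $(R\cup Q_r)+e'$ show that $\alpha$ is at least $w(R\cup Q_r)$ on the end of $e'$ at $r$. The same holds at $s$. Adding gives $\zeta(e')\ge w(C_e)+2w(R)$. $\Box$

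### 5.2 The optimality test

In place of Lemma 2.1 we use an identity between generating functions. The computation takes place in an exterior algebra of characteristic 2, so no signs occur.

**Theorem 5.2** *Consider a family on an $f$-critical multigraph with arbitrary real weights. Every member is the unique maximum factor for its perturbation iff the family is stable.*

**Proof:** Only the "if" direction needs proof. As in Theorem 3.2, it suffices to show that the members are maximum when the edge weights are linearly independent over $\mathbb Q$. Let $\widehat F_v$ and $\widehat F^v$ be the unique maxima.

Let $k$ be an infinite field of characteristic 2. Let $K$ be the ring of finite sums $\sum c_iT^{r_i}$ with $c_i\in k$ and $r_i\in\mathbb R$. Write $\deg$ for the largest exponent, with $\deg0=-\infty$. It is additive on products. We will twice use the fact that finitely many nonzero linear forms over $k$ can be made nonzero simultaneously.

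**Claim 1** *There are elements $\xi_h,\eta_h\in K$, for all ends $h$, with the following properties. Here $e$ is the edge of $h$ and $v$ is its vertex.*

1. $\eta_h=T^{w(e)}\xi_{\bar h}$.
2. $\deg\xi_h\le w(F_v)$, *with equality if* $e\notin F_v$.
3. $\deg\eta_h\le w(F^v)$, *with equality if* $e\in F^v$.
4. $\sum_{h\in H(x)}\xi_h\eta_h=0$ *for every vertex* $x$.

Define
$$\phi=\sum_{e\text{ full}}c_e\,T^{\zeta(e)}\,\chi(C_e),\qquad c_e\in k.$$
Lemma 5.1(b) gives $\deg\phi(e)\le\zeta(e)$ for every edge. If $e$ is full, the coefficient of $T^{\zeta(e)}$ in $\phi(e)$ is a linear form that involves $c_e$. So we can choose the constants to make $\deg\phi(e)=\zeta(e)$ on all full edges.

Name the ends of each edge $e$ so that $A_h$ is defined if $A_{\bar h}$ is. Put
$$\xi_h=T^{\alpha(h)},\qquad \xi_{\bar h}=\phi(e)\,T^{-w(e)-\alpha(h)}.$$
Every end $h$ now has $\deg\xi_h\le\alpha(h)$, with equality when $A_h$ is defined. Define $\eta$ by property 1. Properties 2 and 3 follow from Lemma 5.1(a). Finally $\xi_h\eta_h=\phi(e)$, and a closed trail has an even number of ends at each vertex. This gives property 4. $\diamondsuit$

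Introduce a commuting variable $\theta_h$ for each end, subject to $\theta_h^2=0$. On the resulting $K$-algebra define
$$\partial=\sum_h\eta_h\frac{\partial}{\partial\theta_h},\qquad \ell_v=\sum_{h\in H(v)}\xi_h\theta_h,\qquad \ell=\sum_v\ell_v.$$
Since the characteristic is 2, $\partial$ is a well-defined derivation, $\partial^2=0$ and $\ell_v^2=0$. Property 4 says $\partial\ell_v=0$.

For an edge set $F$, let $\theta^F$ be the product of the variables of all its ends. Let $Z$ be the $K$-linear map that sends $\theta^F$ to $T^{w(F)}$ and sends every other monomial to 0. Then
$$Z(\partial a+\ell a)=0\qquad\text{for all }a.\tag{2}$$
To check this let $a$ be a monomial. Both $Z(\partial a)$ and $Z(\ell a)$ vanish unless $a=\theta_h\theta^F$, where the edge $e$ of $h$ is not in $F$. In that case they are $\eta_hT^{w(F)}$ and $\xi_{\bar h}T^{w(F)+w(e)}$, which are equal by property 1.

For each $v$ take a polynomial
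$$\sigma_v=\sum_I\sigma_v(I)\prod_{h\in I}\theta_h,\qquad \sigma_v(I)\in k,$$
where $I$ ranges over the subsets of $H(v)$ of size $f(v)$. Put
$$\rho_v=\partial\sigma_v,\qquad \rho^v=\ell_v\sigma_v,\qquad \omega_v=\ell_v\,\partial\sigma_v.$$
These are combinations of the monomials in $f(v)-1$, $f(v)+1$ and $f(v)$ variables of $H(v)$, respectively.

**Claim 2** *We can choose $\sigma_v$ so that every such monomial has a coefficient of degree $w(F^v)$ in $\rho_v$, of degree $w(F_v)$ in $\rho^v$, and of degree $w(F_v)+w(F^v)$ in $\omega_v$, respectively.*

The three coefficients for a set $I\subseteq H(v)$ of the appropriate size are
$$\sum_{h'\notin I}\eta_{h'}\sigma_v(I+h'),\qquad \sum_{h\in I}\xi_h\sigma_v(I-h),\qquad \sum_{h\in I}\ \sum_{h'\notin I-h}\xi_h\eta_{h'}\sigma_v(I-h+h'),$$
where $h'$ ranges over $H(v)$. Properties 2 and 3 bound their degrees by the stated values.

The factor $F_v$ has only $f(v)-1$ ends at $v$. So if $|I|\ge f(v)$, some $h\in I$ has $\deg\xi_h=w(F_v)$. The factor $F^v$ has $f(v)+1$ ends at $v$. So if $|I|\le f(v)$, some $h'\notin I$ has $\deg\eta_{h'}=w(F^v)$. For these choices, the value $\sigma_v(I+h')$, $\sigma_v(I-h)$ or $\sigma_v(I-h+h')$ occurs in just one term of its sum. Thus the coefficient of the stated power of $T$ is a nonzero linear form in the values of $\sigma_v$. Choose $\sigma_v$ to make all these forms nonzero. $\diamondsuit$

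Define
$$Z_v=Z\Big(\rho_v\prod_{x\ne v}\omega_x\Big),\qquad Z^v=Z\Big(\rho^v\prod_{x\ne v}\omega_x\Big).$$

**Claim 3** *All $2n$ elements $Z_v,Z^v$ are equal.*

If each $a_x$ involves only the variables of $H(x)$, the product rule gives
$$(\partial+\ell)\prod_x a_x=\sum_v\big((\partial+\ell_v)a_v\big)\prod_{x\ne v}a_x.$$
The operator $\partial+\ell_v$ sends $\omega_v$ to $0$, $\rho_v$ to $\omega_v$, and $\sigma_v$ to $\rho_v+\rho^v$. So (2) applied to $\sigma_v\prod_{x\ne v}\omega_x$ gives $Z_v=Z^v$. For $u\ne v$, applying it to $\rho_u\rho_v\prod_{x\ne u,v}\omega_x$ gives $Z_u=Z_v$. $\diamondsuit$

Let $\Sigma=\sum_x(w(F_x)+w(F^x))$. The sum $Z_v$ has one term for each $f_v$-factor $F$. By Claim 2 that term has degree $\Sigma-w(F_v)+w(F)$. The largest of these degrees occurs only once, so
$$\deg Z_v=\Sigma+w(\widehat F_v)-w(F_v).$$
Similarly $\deg Z^v=\Sigma+w(\widehat F^v)-w(F^v)$. By Claim 3, every member falls short of its maximum by the same amount $c$. By linear independence, the vectors $\chi(\widehat F_v)-\chi(F_v)$ and $\chi(\widehat F^v)-\chi(F^v)$ all equal one vector $d$.

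Suppose $d\ne0$. Its entries sum to zero, so some edge $e=uv$ has $d(e)=1$. This edge lies in every maximum and in no member. So $F_u+e$ is an offspring different from $F^v$, and stability gives $w(F_u)+w(e)<w(F^v)$. Adding $c$ gives
$$w(\widehat F_u)<w(\widehat F^v-e).$$
But $\widehat F^v-e$ is an $f_u$-factor, a contradiction. Thus $d=0$. $\Box$

### 5.3 Finding a maximum $f$-factor

**Corollary 5.3** *Recombination finds a maximum $f$-factor of a multigraph with $m$ edges, or shows that none exists, in $O(m^3)$ steps. Steps are counted as in Theorem 4.2, and parallel edges are counted separately.*

**Proof:** We may assume $f(V)$ is even and each $f(v)$ lies between 1 and the degree of $v$. Add a vertex $s$ with $f(s)=2n+1$ and with $n+1$ loops of weight 0. For each $v\in V$, add an edge $sv$ and $f(v)$ loops at $v$. These weigh $-L$, where $L>2\sum_e|w(e)|$. There are $O(m)$ added edges. Perturb all weights as before.

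The added edges alone form an $f$-critical graph whose maxima are known. A factor for any perturbation uses $sv$ iff its required degree at $v$ is odd. The maximum one fills the remaining degrees with the heaviest loops.

Insert the edges of $G$ one per phase. Keep a candidate for each of the $2n$ perturbations, and let a scan generate both kinds of offspring. The proof of Lemma 4.1 used only Theorem 3.2 and the fact that a solution contains at most one new edge. So it applies here, with Theorem 5.2.

Each member is replaced at most once per phase. So each edge is scanned at most five times, and a scan takes $O(m)$ steps. This gives $O(m^2)$ steps per phase.

If the final $F_s$ uses an added edge of weight $-L$, then $G$ has no $f$-factor. Otherwise deleting its loops at $s$ leaves a maximum $f$-factor. $\Box$

## 6 Conclusions

Three questions remain open.

1. The matching algorithm spends $O(n)$ steps on every edge at a replaced vertex. Can most of these scans be skipped, giving $O(n^3)$ steps in total, without bringing back blossoms?

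2. For tie-free weights, accepting the best offspring reaches the maxima from any initial family. We bound the number of replacements only when edges are inserted in phases. Is it polynomial from an arbitrary start?

3. Gabow [5] asks for an interpretation of the duals for matroid parity. The linear case also has a Pfaffian formulation. Does it have a polynomial-size family of solutions that certify one another?
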